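\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\SN}{\mathrm{SN}}

\title{Unimodality of Multivariate Scale Mixtures, and the Contours of Hidden Truncation Hyperbolic Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A unimodality theorem is proved for scale mixtures in any dimension. If the density of a random vector $\Y$ has a convex reciprocal, and $S>0$ is an independent scalar whose logarithm has a log-concave density, then every non-empty upper-level set of the density of $S\Y$ is contractible. No symmetry is assumed, and the concavity exponent $-1$ cannot be lowered. Every hidden truncation hyperbolic (HTH) density is then shown to have exactly one stationary point, so that an HTH component cannot contain two modal clusters. The convexity question left open by Murray, Browne and McNicholas is answered in the negative, and a sharp threshold is derived: in dimension $p\ge2$, the HTH densities with index $\lambda$ and concentration $\omega$ have convex contours for all scale and skewness matrices, with any number of hidden variables, if and only if $\lambda\le p/2+\sqrt3\,\omega$. With $q$ hidden variables, non-convex examples are given for every $p/2<\lambda<(p+q)/2$.
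\end{abstract}

\section{Introduction}

In model-based clustering, a finite mixture is fitted to data and each component is reported as one cluster. This interpretation is harmless for Gaussian components, but it needs justification when the components are flexible. Many skewed components in current use are scale mixtures
\begin{equation}\label{eq:rep}
\X=\boldsymbol\mu+S\Y,
\end{equation}
where $\Y$ is a $p$-dimensional skew-normal random vector built from $q$ hidden variables, and $S>0$ is independent of $\Y$ \citep[e.g.,][]{branco01,lee16,maleki19}. The mode of $s\Y$ moves as $s$ changes. The distribution in \eqref{eq:rep} therefore averages densities that peak in different places, and it may itself have several peaks.

\citet{murray17} raise this concern when they introduce the hidden truncation hyperbolic (HTH) distribution, in which $S^2$ is generalized inverse Gaussian with index $\lambda$ and concentration $\omega$. To exclude a component that covers several clusters, they ask whether HTH densities have convex contours. They obtain convexity for $\lambda<-(p+q)/2$ and for $\lambda>(p+q+1)/2$, and they report finding no non-convex example in between. In the same direction, \citet{capitanio12} proves uniqueness of the mode for the classical skew-normal and skew-$t$ distributions and poses the problem for other scale mixtures of skew-normals.

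The available methods leave these questions open. \citet{azzalini12} and \citet{murray17} integrate out the hidden variables using the Borell--Brascamp--Lieb theorem, which can only succeed when the contours are convex. \citet{azzalini12} also show that hidden truncation of an elliptical density can destroy convexity. For normal variance-mean mixtures, including the generalized hyperbolic distribution, \citet{yu17} proves unimodality by a reduction to one dimension; see also \citet{tortora19}. A similar reduction works for \eqref{eq:rep} when $q=1$ \citep{capitanio12}, but it relies on a rotational symmetry that is generally absent when $q\ge2$. On the line, the relevant theory is classical: log-concavity of $\ln S$ is the condition under which multiplication by $S$ preserves unimodality \citep{ibragimov56,cuculescu98}.

A multivariate counterpart of this last result is developed herein. It applies to every $\Y$ whose density has a convex reciprocal, wherever the mode of $\Y$ lies. Background is given in Section~\ref{sec:back}, and the unimodality theorem and the sharpness of its exponent are proved in Section~\ref{sec:uni}. Every HTH density is then shown to have a single stationary point (Section~\ref{sec:mode}). Convexity turns out to be more restrictive: it is guaranteed precisely when $\lambda\le p/2+\sqrt3\,\omega$, and it can fail already for $p=2$ and $q=1$ (Section~\ref{sec:convex}). Illustrations are given in Section~\ref{sec:ill}.

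\section{Background}\label{sec:back}

\subsection{Scale Mixtures}

Location does not affect shape, so we set $\boldsymbol\mu=\zero$ in \eqref{eq:rep}. Let $F$ be the density of $\Y$, and let $g$ be the density of $-\ln S$. Then $\X$ has density
\begin{equation}\label{eq:f}
f(\x)=\int_{\R}F(e^{\tau}\x)\rho(\tau)\,d\tau,\qquad \rho(\tau)=e^{p\tau}g(\tau).
\end{equation}
We always use this version of $f$, which may take the value $+\infty$, and we write
$$L_\alpha=\{\x\in\R^p: f(\x)>\alpha\},\qquad\alpha>0.$$
Note that $\ln S$ has a log-concave density if and only if the weight $\rho$ is log-concave. Normalizing constants play no role in what follows.

\subsection{Concavity and Unimodality}

\begin{defn}\label{def:conc}
Let $F:\R^p\to[0,\infty)$ be such that $D=\{F>0\}$ is non-empty, open and convex. Then $F$ is log-concave if $-\ln F$ is convex on $D$. For $s<0$, it is $s$-concave if $F^s$ is convex on $D$.
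\end{defn}

Taking $D$ open only fixes a version of $F$. It makes $F$ lower semicontinuous, and so $L_\alpha$ is open by Fatou's lemma. The classes in Definition~\ref{def:conc} grow as $s$ decreases. The $(-1)$-concave class contains all log-concave densities and all multivariate $t$ densities; see \citet{borell75} for the general theory.

A function is quasi-concave, or has convex contours, if its upper-level sets are convex. This property is preserved under pointwise limits. For clustering, a weaker property suffices. \citet{hartigan75} defines the clusters at level $\alpha$ to be the connected components of the upper-level set, and modal clustering identifies clusters with the domains of attraction of the modes \citep[see][]{chacon15}.

Integrals of the form \eqref{eq:f} also occur in convex geometry. \citet{ball88} proves that, for an integrable log-concave $F$ with $F(\zero)>0$ and $\rho(\tau)=e^{r\tau}$ with $r>0$, the function $f^{-1/r}$ is convex. \citet{bobkov10} extends this to $s$-concave functions, and \citet{langharst26} treats a regularized integral with $-1<r<0$ when $F$ is log-concave and maximal at the origin. All of these results produce convex sets. The sets studied in Section~\ref{sec:uni} need not be convex.

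\subsection{The Hidden Truncation Hyperbolic Distribution}

Let $\Sig$ be positive definite and let $\Lam$ be a $p\times q$ matrix. Write $\Y\sim\SN_p(\zero,\Sig,\Lam)$ if $\Y=\Lam\mathbf U+\Sig^{1/2}\mathbf K$, where $\mathbf U$ has $q$ independent standard half-normal entries and is independent of $\mathbf K\sim\mathcal N_p(\zero,\mathbf I_p)$. This is the canonical fundamental skew-normal distribution \citep{arellano05}. Its density is
\begin{equation}\label{eq:sn}
F(\y)=2^q\phi_p(\y\mid\zero,\Om)\,\Phi_q(\Lam^\top\Om^{-1}\y\mid\zero,\mathbf I_q-\Lam^\top\Om^{-1}\Lam),
\end{equation}
where $\Om=\Sig+\Lam\Lam^\top$, and $\phi_p$ and $\Phi_q$ denote the normal density and distribution function.

The HTH distribution is the law of $\sqrt W\,\Y$, where $W$ is independent of $\Y$ and has density proportional to $w^{\lambda-1}\exp\{-\omega(w+1/w)/2\}$, with $\lambda\in\R$ and $\omega>0$. Thus \eqref{eq:f} holds with
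\begin{equation}\label{eq:k}
\rho\propto e^{-k},\qquad k(\tau)=(2\lambda-p)\tau+\omega\cosh2\tau.
\end{equation}
The function $k$ is convex for every $\lambda$ and $\omega$. \citet{murray17} take $q\le p$. We allow any $q\ge1$ and point out where the distinction matters. No bound on the norm of $\Lam$ is imposed, because any such bound can be met by rescaling $\x$.

\section{Unimodality of Scale Mixtures}\label{sec:uni}

\subsection{Overview}

The main result is Theorem~\ref{thm:main}. The idea is to examine the points at which a ray from the origin is tangent to a contour. At such points the contour curves in the correct direction, even if it fails to do so elsewhere. This is first shown for smooth data.

\begin{defn}\label{def:reg}
Let $\gamma\in\{0,1\}$. A function $F=e^{-V}$ is $\gamma$-regular if $V$ is smooth on $\R^p$, $F$ vanishes at infinity, and
$$\mathbf H=\nabla^2V+\gamma\,\nabla V\,\nabla V^\top$$
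is positive definite everywhere. A weight $\rho$ is regular if it equals $e^{-k}$ on a compact interval $[a,b]$, with $k$ smooth, and is zero elsewhere.
\end{defn}

A $0$-regular function is log-concave. For either value of $\gamma$, the reciprocal $1/F$ is convex.

\subsection{A Hessian Inequality}

Let $F$ be $\gamma$-regular, let $\rho$ be regular, and fix $\x,\h\in\R^p$. For $\tau\in[a,b]$, put
$$m=F(e^\tau\x)\rho,\qquad \eta=e^\tau\x^\top\nabla V(e^\tau\x),\qquad \theta=e^\tau\h^\top\nabla V(e^\tau\x),\qquad\kappa=k'.$$
In this subsection, primes denote derivatives in $\tau$, and integrals are over $[a,b]$ unless limits are shown. Define
\begin{equation}\label{eq:xi}
J=e^\tau F(e^\tau\x)^{1+\gamma}\rho,\qquad c=(1+\gamma)\frac{\int\theta J}{\int J},\qquad
\xi(\tau)=\frac1{J(\tau)}\int_a^\tau\{c-(1+\gamma)\theta\}J,
\end{equation}
so that $\xi(a)=\xi(b)=0$, and let
$$N=e^{2\tau}(\h-\xi\x)^\top\mathbf H(e^\tau\x)(\h-\xi\x)\ge0.$$
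Differentiating an integral twice to prove concavity goes back to \citet{brascamp76}, and solving an auxiliary equation such as the one behind \eqref{eq:xi} is familiar from $L^2$ proofs of such results \citep[see][]{cordero12}. Here the remainder has no pointwise sign, and the main step is its treatment through \eqref{eq:R} and \eqref{eq:psi} below.

\begin{prop}\label{prop:hess}
Suppose that one of the following holds:
\begin{itemize}
\item[(i)] $k''\ge0$ and $\x^\top\nabla f(\x)=0$;
\item[(ii)] $k''\ge0$, $\gamma=0$ and $\x^\top\nabla f(\x)\le0$;
\item[(iii)] $k''\ge k'$ and $\gamma=0$.
\end{itemize}
Then
\begin{equation}\label{eq:hess}
\h^\top\nabla^2f(\x)\h+2c\,\h^\top\nabla f(\x)\le-\int Nm.
\end{equation}
In particular, $\h^\top\nabla^2f(\x)\h<0$ whenever $\h\ne\zero$ and $\h^\top\nabla f(\x)=0$.
\end{prop}

\begin{proof}
Differentiating \eqref{eq:f} gives $\x^\top\nabla f=-\int\eta m$, $\h^\top\nabla f=-\int\theta m$, and
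$$-\h^\top\nabla^2f\,\h=\int\left(e^{2\tau}\h^\top\nabla^2V\,\h-\theta^2\right)m,$$
where derivatives of $f$ are taken at $\x$ and those of $V$ at $e^\tau\x$. Also,
$$m'=-(\eta+\kappa)m,\qquad\theta'-\theta=e^{2\tau}\x^\top\nabla^2V\,\h,\qquad\eta'-\eta=e^{2\tau}\x^\top\nabla^2V\,\x.$$
Introduce
$$z=\theta-\eta\xi,\qquad Q=2\xi\theta-\xi^2\eta,\qquad\zeta=c+(\kappa-1)\xi-\xi',\qquad\psi=(\kappa-1)\xi^2+2c\xi.$$
Both $Q$ and $\psi$ vanish at $a$ and $b$. Because $J'/J=1-\kappa-(1+\gamma)\eta$, the definition of $\xi$ gives $\zeta=(1+\gamma)z$. Expanding $N$,
\begin{align*}
e^{2\tau}\h^\top\nabla^2V\,\h&=N-\gamma z^2+2\xi(\theta'-\theta)-\xi^2(\eta'-\eta)\\
&=N-\gamma z^2+Q'-Q-2\xi'z.
\end{align*}
Now $\int Q'm=\int(\eta+\kappa)Qm$, $\eta Q-\theta^2=-z^2$, and $Q=2\xi z+\xi^2\eta$. Therefore,
\begin{align*}
-\h^\top\nabla^2f\,\h-2c\,\h^\top\nabla f
&=\int\{N-(1+\gamma)z^2+(\kappa-1)Q-2\xi'z+2c\theta\}m\\
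&=\int\{N-(1+\gamma)z^2+2z\zeta+\eta\psi\}m\\
&=\int Nm+\int\left(\frac{\zeta^2}{1+\gamma}+\eta\psi\right)m.
\end{align*}
Call the last integral $R$. We must show that $R\ge0$.

Put $A(\tau)=\int_\tau^b\eta m$ and $B=m-A$. Integration by parts gives
\begin{equation}\label{eq:R}
R=\int\left(\frac{m\zeta^2}{1+\gamma}+A\psi'\right).
\end{equation}
From $\psi'=\kappa'\xi^2+2\xi'(\zeta+\xi')$, we obtain the identities
\begin{align}
\psi'+\tfrac12\zeta^2&=\kappa'\xi^2+\tfrac12(\zeta+2\xi')^2,\label{eq:psi}\\
\zeta^2+\psi'-\kappa\psi&=(\xi')^2+(\kappa'-\kappa)\xi^2+(\xi-c)^2.\label{eq:psi2}
\end{align}
Because $B'=-\kappa m$, another integration by parts and \eqref{eq:psi2} show that
\begin{equation}\label{eq:left}
\int_a^{a_1}(m\zeta^2+A\psi')=\int_a^{a_1}\left\{(\xi')^2+(\kappa'-\kappa)\xi^2+(\xi-c)^2\right\}m
\end{equation}
for any $a_1\in[a,b]$ with $B(a_1)\psi(a_1)=0$. Taking $a_1=b$ proves case~(iii).

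Now assume (i) or (ii). The sign of $\eta$ is that of the derivative of the convex function $t\mapsto1/F(t\x)$ at $t=e^\tau$, so it can change only from negative to positive. Thus $A$ is quasi-concave. Since $A(a)=-\x^\top\nabla f\ge0$ and $A(b)=0$, we have $A\ge0$. Likewise, $B$ is quasi-concave because $\kappa$ is non-decreasing, and $B(b)=m(b)>0$. At any point where $B\ge0$, identity \eqref{eq:psi} gives
\begin{equation}\label{eq:point}
\frac{m\zeta^2}{1+\gamma}+A\psi'\ge\frac{(m-A)\zeta^2}2=\frac{B\zeta^2}{2}\ge0.
\end{equation}
If $B(a)\ge0$, then $B\ge0$ throughout and $R\ge0$. This covers case~(i), where $B(a)=m(a)$.

There remains case~(ii) with $B(a)<0$. Choose $a_1\in(a,b)$ with $B(a_1)=0$. Then \eqref{eq:point} holds on $[a_1,b]$. Because $B(b)>B(a_1)$, the function $\kappa$ is negative somewhere in $(a_1,b)$, and hence on all of $[a,a_1]$. The integral \eqref{eq:left} is therefore non-negative, and again $R\ge0$.

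The final assertion follows because $\xi(a)=0$, so that $N(a)>0$ when $\h\ne\zero$.
\end{proof}

\subsection{Maxima Along Rays}

For $\x\ne\zero$ and $r\in\{0,1\}$, let $M_r(\x)=\sup_{s>r}f(s\x)$. Given $\x_0$ and $\x_1$, write $\x_u=(1-u)\x_0+u\x_1$ for $u\in[0,1]$.

\begin{prop}\label{prop:ray}
Let $F$ be $\gamma$-regular, and let $\rho$ be regular with $k''\ge0$. Then
\begin{equation}\label{eq:I}
f(s\x)\ge\min\{f(s_0\x),f(s_1\x)\}
\end{equation}
for $\x\ne\zero$ and $0<s_0<s<s_1$. If $\x_0$ and $\x_1$ are linearly independent, then
\begin{equation}\label{eq:II}
M_r(\x_u)\ge\min\{M_r(\x_0),M_r(\x_1)\}
\end{equation}
for $r=0$, and also for $r=1$ when $\gamma=0$.
\end{prop}

\begin{proof}
By Proposition~\ref{prop:hess}(i), the function $s\mapsto f(s\x)$ has negative second derivative at each of its stationary points in $(0,\infty)$. It therefore has no local minimum there, which proves \eqref{eq:I}.

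Suppose that \eqref{eq:II} fails. We claim that, for each $u$, the maximum of $f(s\x_u)$ over $s\ge r$ is attained at a unique point $s(u)$, and that $s(u)>0$. A maximizer exists because $f$ vanishes at infinity, and there is at most one positive maximizer by the first paragraph. It remains to exclude $s=0$ when $r=0$. Since $M_0\ge f(\zero)$, the failure of \eqref{eq:II} gives $M_0(\x_i)>f(\zero)$ for $i=0,1$. Thus $F$ exceeds $F(\zero)$ somewhere on each of these two rays, and convexity of $1/F$ yields $\x_i^\top\nabla F(\zero)>0$. As $\nabla f(\zero)$ is a positive multiple of $\nabla F(\zero)$, we get $\x_u^\top\nabla f(\zero)>0$ for all $u$. The claim follows.

The maximizers $s(u)$ are bounded and unique, so they depend continuously on $u$. Put $\y_u=s(u)\x_u$ and $\h=\x_1-\x_0$. The continuous function $M_r(\x_u)=f(\y_u)$ attains its minimum at some $v\in(0,1)$. As $u\to v$,
$$0\le f(\y_u)-f(\y_v)\le f\{s(u)\x_u\}-f\{s(u)\x_v\}=(u-v)\{s(v)\h^\top\nabla f(\y_v)+o(1)\}.$$
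Hence $\h^\top\nabla f(\y_v)=0$. Maximality of $s(v)$ also gives $\y_v^\top\nabla f(\y_v)\le0$.

If $\y_v^\top\nabla f(\y_v)=0$, then $\nabla f(\y_v)$ is orthogonal to the plane spanned by $\x_0$ and $\x_1$. By Proposition~\ref{prop:hess}(i), $\y_v$ is a strict local maximizer of $f$ on this plane. This contradicts $f(\y_u)\ge f(\y_v)$.

Otherwise, $\y_u^\top\nabla f(\y_u)<0$ for $u$ near $v$. This forces $s(u)=r=1$ for such $u$, and so $\gamma=0$. By Proposition~\ref{prop:hess}(ii), $v$ is a strict local maximizer of $f(\x_u)=f(\y_u)$, which is again a contradiction.
\end{proof}

\subsection{The Unimodality Theorem}

The smoothness assumptions are removed with the help of the following approximations.

\begin{prop}\label{prop:approx}
\begin{itemize}
\item[(a)] If $\rho$ is log-concave and not almost everywhere zero, there are regular log-concave weights $\rho_n\le\rho$ such that $\rho_n\to\rho$ almost everywhere.
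\item[(b)] Let $F$ be log-concave $(\gamma=0)$ or $(-1)$-concave $(\gamma=1)$, and let $F$ and $D$ be bounded. There are uniformly bounded $\gamma$-regular functions $F_n$ with the following property. If $t_0\x\in D$ for some $t_0>0$, then $F_n(e^\tau\x)\to F(e^\tau\x)$ for almost every $\tau$. If also $\zero\notin\overline D$, the convergence is uniform on $|\tau|>T$ for some $T=T(\x)$.
\end{itemize}
\end{prop}
\noindent The proof is in Appendix~\ref{app}.

\begin{thm}\label{thm:main}
Let $\Y$ have a $(-1)$-concave density $F$ on $\R^p$. Let $S>0$ be independent of $\Y$, and suppose that $\ln S$ has a log-concave density. Then every non-empty upper-level set $L_\alpha$ of the density of $S\Y$ has the following properties.
\begin{itemize}
\item[(a)] It meets each open ray from the origin in an interval, possibly empty.
\item[(b)] The cone $\{s\x:s\ge0,\ \x\in L_\alpha\}$ is convex.
\item[(c)] It is contractible and, in particular, connected.
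\item[(d)] If $F$ is log-concave, then $\{s\x:0\le s\le1,\ \x\in L_\alpha\}$ is convex.
\end{itemize}
\end{thm}

\begin{proof}
We first extend \eqref{eq:I} and \eqref{eq:II} to the present setting, taking $\gamma=0$ if $F$ is log-concave and $\gamma=1$ otherwise. Both inequalities pass from $f_n$ to $f$ whenever $f_n\le f$ and $f_n\to f$ pointwise on the rays involved. By Proposition~\ref{prop:approx}(a) and Fatou's lemma, we may thus assume that $\rho$ is regular.

The right-hand sides are zero unless the ray through $\x$, or the rays through both $\x_0$ and $\x_1$, meet $D$. By convexity of $D$, we may then assume that every ray involved meets $D$. Choose a linear function $\ell$ that is positive on these rays. The functions
$$\min\{F(\y),n\}\,\mathbb I\{\ell(\y)>1/n,\ \|\y\|<n\}$$
have the same concavity as $F$ and increase to $F$ on the rays. So we may further assume that $F$ and $D$ are bounded and that $\zero\notin\overline D$. Take $F_n$ from Proposition~\ref{prop:approx}(b), and define $f_n$ from $F_n$ and $\rho$. On each ray involved,
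\begin{align*}
\sup_{s>0}|f_n(s\x)-f(s\x)|\le{}&\|\rho\|_\infty\int_{-T}^T|F_n(e^\tau\x)-F(e^\tau\x)|\,d\tau\\
&+\|\rho\|_1\sup_{|\tau|>T}|F_n(e^\tau\x)-F(e^\tau\x)|\longrightarrow0.
\end{align*}
Proposition~\ref{prop:ray} now gives \eqref{eq:I} and \eqref{eq:II} for $f$.

Part (a) is \eqref{eq:I}. Because $L_\alpha$ is open, the sets in (b) and (d) equal $\{\zero\}\cup\{M_r>\alpha\}$ for $r=0$ and $r=1$, respectively. By \eqref{eq:II}, each contains the segment between any two linearly independent members. For dependent members, this holds because the sets are star-shaped about $\zero$.

It remains to prove (c). If $\zero\in L_\alpha$, then (a) and openness show that $L_\alpha$ is star-shaped. Suppose that $\zero\notin L_\alpha$, and let $\mathcal K=\{s\x:s>0,\ \x\in L_\alpha\}$. On each ray of $\mathcal K$, the function $f$ somewhere exceeds $f(\zero)$, and so $F$ somewhere exceeds $F(\zero)$. As $F$ is quasi-concave, $\mathcal K$ contains no pair of opposite rays. By \eqref{eq:II}, it is therefore an open convex cone that omits the origin.

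Let $\ell$ be a linear function that is positive on $\mathcal K$, and put $\mathcal B=\mathcal K\cap\{\ell=1\}$. For $\y\in\mathcal B$, the set $I_{\y}=\{s>0:s\y\in L_\alpha\}$ is a non-empty interval. Each of its points also belongs to $I_{\y'}$ for all $\y'$ near $\y$. A partition of unity thus gives a continuous function $\sigma$ on $\mathcal B$ with $\sigma(\y)\in I_{\y}$. The homotopy $s\y\mapsto\{(1-u)s+u\sigma(\y)\}\y$ is a deformation retraction of $L_\alpha$ onto a homeomorphic copy of the convex set $\mathcal B$.
\end{proof}

Part (d) locates any failure of convexity when $F$ is log-concave: a level set can be dented only on the side that faces the location parameter.

\subsection{Sharpness of the Exponent}

The factor $1/2$ in \eqref{eq:psi} exactly matches $1/(1+\gamma)$ at $\gamma=1$. The next result shows that no other argument could reach a lower exponent.

\begin{prop}\label{prop:sharp}
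Let $p\ge2$ and $s<-1$. Suppose that $\ln S$ has a log-concave density and that $\mathrm E(S^{-p})<\infty$. Then there is an $s$-concave density $F$ for which some $L_\alpha$ is disconnected.
\end{prop}

\begin{proof}
The weight $\rho$ is integrable and log-concave, so $\bar\rho=\sup\rho$ is finite. Choose a continuity point $\tau_0$ with $\rho(\tau_0)>\bar\rho/2$. Because $-1<1/s<0$, there are $0<u_0<1<u_1$ with $(1+u_i)u_i^{1/s}>4$. Up to normalization, let $F(\y)=y_2^{1/s}$ on the convex set
$$1<y_1<1+\varepsilon(1+y_2),\qquad u_0/2<y_2<2u_1,\qquad|y_j|<1\quad(j\ge3),$$
and let $F=0$ elsewhere. This function is $s$-concave. At $\x_i=e^{-\tau_0}(1,u_i,0,\ldots,0)^\top$, as $\varepsilon\to0$,
$$f(\x_i)/\varepsilon\longrightarrow\rho(\tau_0)(1+u_i)u_i^{1/s}>2\bar\rho.$$
On the hyperplane where the first two coordinates agree, $F\le1$, and each ray meets $D$ in a $\tau$-interval of length at most $\ln\{(1+\varepsilon)/(1-\varepsilon)\}$. Hence $f/\varepsilon\le\{2+o(1)\}\bar\rho$ uniformly on this hyperplane, which separates $\x_0$ from $\x_1$.
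\end{proof}

\section{The Mode of the HTH Distribution}\label{sec:mode}

Connected level sets do not exclude plateaus or other degenerate stationary points. For skew-normal $\Y$, these are excluded by the quantitative bound \eqref{eq:hess}.

\begin{thm}\label{thm:mode}
Let $\Y\sim\SN_p(\zero,\Sig,\Lam)$, with any $q$, and let $S>0$ be independent of $\Y$ with $\ln S$ having a log-concave density. Then the density $f$ of $S\Y$ has exactly one local maximizer. Any stationary point of $f$ in $\R^p\setminus\{\zero\}$ is this maximizer, and the Hessian there is negative definite.
\end{thm}

\begin{proof}
The factor $\Phi_q$ in \eqref{eq:sn} is log-concave \citep{prekopa73}, so $\nabla^2V\succeq\Om^{-1}\succeq\varepsilon\mathbf I_p$ for some $\varepsilon>0$. Thus $F$ is $0$-regular. Moreover, $F$ and all its derivatives have Gaussian decay. For $\x$ bounded away from $\zero$, any $\x$-derivative of $F(e^\tau\x)$, multiplied by $e^{j\tau}\rho(\tau)$ with $j\ge0$, is therefore bounded by a constant times $g(\tau)$. This justifies the limits taken below. It shows that $f$ is smooth away from $\zero$, and that the functions $f_n$ built from the weights of Proposition~\ref{prop:approx}(a) converge to $f$, with all derivatives, locally uniformly there. Also, $f(\x)=O(\|\x\|^{-p})$, and $f$ is continuous at $\zero$ as a map into $(0,\infty]$. Hence $f$ attains its maximum.

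First, let $\x\ne\zero$ satisfy $\x^\top\nabla f(\x)=0$. We show that
\begin{equation}\label{eq:rad}
\x^\top\nabla^2f(\x)\x<0,
\end{equation}
using the sign-change argument of \citet{ibragimov56}. Put $G(\tau)=F(e^\tau\x)$, so that $\int G'\rho=0$. By strict log-concavity of $F$, there is then a point $\tau_0$, interior to the support of $\rho$, with $G'>0$ to its left and $G'<0$ to its right. Let $\kappa_0$ be a subgradient of $-\ln\rho$ at $\tau_0$. Integrating by parts,
$$\x^\top\nabla^2f(\x)\x=\int G''\rho\,d\tau=-\int G'\,(d\rho+\kappa_0\rho\,d\tau)=-\int G'e^{-\kappa_0\tau}\,d(e^{\kappa_0\tau}\rho).$$
The function $e^{\kappa_0\tau}\rho$ is non-decreasing to the left of $\tau_0$, non-increasing to the right, and continuous at $\tau_0$. It is not constant, because $g$ is integrable. This proves \eqref{eq:rad}.

Now let $\x\ne\zero$ be stationary. By \eqref{eq:rad}, there are points $\x_n\to\x$ on the same ray with $\x_n^\top\nabla f_n(\x_n)=0$. For any $\h$, Proposition~\ref{prop:hess}(i) gives
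$$\h^\top\nabla^2f_n(\x_n)\h+2c_n\h^\top\nabla f_n(\x_n)\le-\varepsilon\,\mathrm{dist}(\h,\R\x)^2\int e^{2\tau}F(e^\tau\x_n)\rho_n\,d\tau,$$
where
$$c_n=-\frac{\int e^{2\tau}\h^\top\nabla F(e^\tau\x_n)\rho_n\,d\tau}{\int e^\tau F(e^\tau\x_n)\rho_n\,d\tau}$$
has a finite limit. Letting $n\to\infty$ shows that $\h^\top\nabla^2f(\x)\h<0$ for $\h\notin\R\x$. Together with \eqref{eq:rad}, this makes the Hessian negative definite.

A strict local maximizer $\x$ of $f$ is the unique global maximizer. Indeed, take a small ball centred at $\x$, and choose $\alpha$ strictly between $f(\x)$ and the maximum of $f$ on the boundary of the ball. By Theorem~\ref{thm:main}(c), $L_\alpha$ lies inside the ball.

There is thus at most one non-zero stationary point. If there is one, then \eqref{eq:rad} shows that $f$ strictly increases along the segment from $\zero$ to it, so $\zero$ is not a local maximizer. If there is none, then $\zero$ is the only local maximizer.
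\end{proof}

\begin{cor}\label{cor:hth}
For all $p$, $q$, $\Sig$, $\Lam$, $\lambda$ and $\omega$, the HTH density has exactly one stationary point, which is a non-degenerate global maximum. For $0<\alpha<\max f$, the set $\{f\ge\alpha\}$ is diffeomorphic to a closed ball.
\end{cor}

\begin{proof}
The weight \eqref{eq:k} is log-concave and has all exponential moments, so Theorem~\ref{thm:mode} applies and $f$ is smooth on $\R^p$. The gradient and Hessian of $f$ at $\zero$ are positive multiples of those of $F$. If $\zero$ is stationary, the Hessian there is thus a positive multiple of $-\nabla^2V(\zero)$, which is negative definite. Every stationary point is therefore a non-degenerate local maximizer, and there is exactly one.

For $\alpha$ near $\max f$, the last statement follows from the Morse lemma. It extends to all $\alpha$ because two upper-level sets are diffeomorphic when the region between them is compact and contains no stationary point \citep[Theorem~3.1]{milnor63}.
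\end{proof}

\section{Convexity of the Contours}\label{sec:convex}

\subsection{The Exact Threshold}

The condition for convex contours is $k''\ge k'$, in place of the condition $k''\ge0$ used for unimodality.

\begin{thm}\label{thm:convex}
Let $p\ge2$, and let $\rho=e^{-k}$ be integrable, with $k$ smooth on $\R$. The following are equivalent:
\begin{itemize}
\item[(a)] $k''\ge k'$ on $\R$;
\item[(b)] $f$ is quasi-concave whenever $\Y$ has a log-concave density;
\item[(c)] $f$ is quasi-concave whenever $\Y\sim\SN_p(\zero,\Sig,\Lam)$, with any $q$;
\item[(d)] $f$ is quasi-concave whenever $\Y\sim\mathcal N_p(\boldsymbol\beta,\Sig)$, with any mean $\boldsymbol\beta$.
\end{itemize}
\end{thm}

\begin{proof}
Assume (a). If $F$ is $0$-regular and $\rho$ is restricted to a compact interval, Proposition~\ref{prop:hess}(iii) shows that $f$ has no local minimum along any line. Hence it is quasi-concave. For a log-concave $F$ with bounded support, Proposition~\ref{prop:approx}(b) gives convergence of such functions to $f$ on the convex set $\bigcup_{t>0}t^{-1}D$, outside which $f=0$. The restrictions on the supports of $F$ and $\rho$ are removed by monotone convergence. This proves (b), which contains (c).

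Assume (c), and take $\Lam=q^{-1}\sqrt{\pi/2}\,\boldsymbol\beta\mathbf 1_q^\top$. As $q\to\infty$, $\Lam\mathbf U\to\boldsymbol\beta$ in probability. The skew-normal densities then converge uniformly to $\phi_p(\cdot\mid\boldsymbol\beta,\Sig)$. Because $\rho$ is integrable, (d) follows.

Assume (d), and consider the unnormalized Gaussian densities
$$F_\varepsilon(\y)=\phi_1(y_1\mid1,\varepsilon^2)\exp\{y_2-\varepsilon(y_2^2+\cdots+y_p^2)\}.$$
Fix $\x=(x_1,x_2,0,\ldots,0)^\top$ with $x_1>0$. As $\varepsilon\to0$, $F_\varepsilon(e^\tau\x)$ tends to zero uniformly outside any neighbourhood of $\tau=-\ln x_1$, and
$$f_\varepsilon(\x)\longrightarrow\exp\{x_2/x_1-k(-\ln x_1)\}.$$
The limit is quasi-concave, so the set $\{x_1>0,\ x_2\ge x_1k(-\ln x_1)\}$ is convex. The second derivative of $x_1k(-\ln x_1)$ is $(k''-k')(-\ln x_1)/x_1$, which gives (a).
\end{proof}

Note that (a) says that $t\mapsto\rho(\ln t)$ is log-concave. The implication from (a) to (b) is therefore, in substance, the endpoint $r=0$ of the theorem of \citet{ball88}, applied to $F(\y)\rho(\ln t)$ on $\R^{p+1}$. Its converse makes the following threshold exact.

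\begin{cor}\label{cor:thr}
Let $p\ge2$. The HTH density with parameters $\lambda$ and $\omega$ has convex contours for every $q$, $\Sig$ and $\Lam$ if and only if
\begin{equation}\label{eq:thr}
\lambda\le\frac p2+\sqrt3\,\omega.
\end{equation}
Moreover, given $\omega>0$ and $\lambda_0>\sqrt3\,\omega$, there are non-convex examples with $q\le p$ and $\lambda=p/2+\lambda_0$ in all sufficiently large dimensions $p$.
\end{cor}

\begin{proof}
By \eqref{eq:k},
$$k''(\tau)-k'(\tau)=\omega(e^{2\tau}+3e^{-2\tau})-(2\lambda-p),$$
and the minimum of this function is $2\sqrt3\,\omega-(2\lambda-p)$. Theorem~\ref{thm:convex} gives the first statement. For the second, start from a bivariate example with $\lambda=1+\lambda_0$ and $q$ hidden variables. For any $p\ge\max(q,2)$, append $p-2$ independent standard normal coordinates to $\Y$ and set $\lambda=p/2+\lambda_0$. The function $k$ is unchanged. On the first coordinate plane, the new density is thus proportional to the old one.
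\end{proof}

\subsection{A Fixed Number of Hidden Variables}

The examples above may need a large $q$. When $\omega$ is small, convexity fails for every $q$.

\begin{thm}\label{thm:fixed}
Let $p\ge2$, $q\ge1$ and $p/2<\lambda<(p+q)/2$. Take $\Sig=\mathbf I_p$ and $\Lam=\delta^{-1}\mathbf e_1\mathbf 1_q^\top$, where $\mathbf e_1$ is the first coordinate vector. For all sufficiently small $\delta>0$ and $\omega>0$, the HTH density is not quasi-concave.
\end{thm}

\begin{proof}
Put $\nu=2\lambda-p\in(0,q)$ and $w(t)=t^{-\nu-1}e^{-1/(2t^2)}$, and let $\phi$ be the standard normal density. At $\x=(x_1,x_2,0,\ldots,0)^\top$, the substitution $e^\tau=\sqrt\omega\,t$ shows that $f(\x/\sqrt\omega)$ is proportional to
$$\int_0^\infty\left\{\int_{\R_+^q}\phi(tx_1-\mathbf 1_q^\top\mathbf u)\,e^{-\delta^2\|\mathbf u\|^2/2}\,d\mathbf u\right\}e^{-t^2(x_2^2+\omega^2)/2}\,w(t)\,dt.$$
Suppose that $f$ is quasi-concave along a sequence $(\delta,\omega)\to(0,0)$. By dominated convergence,
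$$P(x_1,x_2)=\int_0^\infty I(tx_1)e^{-t^2x_2^2/2}w(t)\,dt,\qquad I(y)=\int_0^\infty u^{q-1}\phi(y-u)\,du,$$
is then quasi-concave on $x_2>0$. In what follows, $C_1,C_2,\ldots$ denote positive constants.

First, let $q=1$, so that $0<\nu<1$ and $I$ is the standard normal distribution function. As $w$ is integrable, $P$ is continuous and quasi-concave on $x_2\ge0$. Since $P(2,0)>P(1,0)$, we can fix $z\in(0,1)$ with $P(2,z)>P(1,0)$. For $0<u<1$, boundedness of $t\phi(t)$ gives $P(1+u,uz)\le P(1,uz)+C_1u$. Also,
$$P(1,0)-P(1,uz)\ge\tfrac12(1-e^{-1/2})\int_{1/(uz)}^\infty w(t)\,dt\ge C_2u^\nu.$$
Thus $P(1+u,uz)<P(1,0)$ for small $u$. This contradicts quasi-concavity on the segment from $(1,0)$ to $(2,z)$.

Now let $q\ge2$. For $y>0$ and $n\ge1$, the quantity $n^{1-q}I(ny)$ is at most $C_3(1+y)^{q-1}$, and it tends to $y^{q-1}$ as $n\to\infty$. Hence $n^{1-q}P(nx_1,x_2)$ converges on the open positive quadrant to $x_1^{q-1}G(x_2)$, where
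$$G(z)=\int_0^\infty t^{a-1}e^{-t^2z^2/2-1/(2t^2)}\,dt,\qquad a=q-1-\nu\in(-1,q-1).$$
The limit is quasi-concave, and so $\Gamma=G^{-1/(q-1)}$ is convex on $(0,\infty)$. The range of $a$ allows us to choose $b$ with
$$\max(a,0)<b<(a+1)(q-1)/q.$$
The bound $e^{-t^2z^2/2}\le C_4(tz)^{-b}$ gives $G(z)\le C_5z^{-b}$. Integrating over $1/z<t<2/z$ gives $-G'(z)\ge C_6z^{-a-1}$ for $z\le1$. Consequently,
$$\Gamma'(z)\ge C_7z^{-a-1+bq/(q-1)}\longrightarrow\infty\qquad\text{as }z\downarrow0,$$
which is impossible for a convex function.
\end{proof}

In the other direction, the HTH density is log-concave when $\lambda\ge(p+q+1)/2$. This is the argument of \citet{murray17}: the $(p+q)$-variate generalized hyperbolic density is then log-concave \citep[Corollary~2]{yu17}, and log-concavity survives truncation to a convex set and marginalization \citep{prekopa73}. Table~\ref{tab} collects the results.

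\begin{table}[ht]
\caption{Shape of the HTH density for fixed $p\ge2$ and $q\ge1$. In every row, the density has exactly one stationary point.}\label{tab}
\centering
\begin{tabular*}{\textwidth}{@{\extracolsep{\fill}}ll}
\hline
Index & Convex contours for all $\omega$, $\Sig$, $\Lam$?\\
\hline
$\lambda\le p/2$ & Yes (Corollary~\ref{cor:thr})\\
$p/2<\lambda<(p+q)/2$ & No (Theorem~\ref{thm:fixed})\\
$(p+q)/2\le\lambda<(p+q+1)/2$ & Not decided here\\
$\lambda\ge(p+q+1)/2$ & Yes (log-concavity)\\
\hline
\end{tabular*}
\end{table}

\section{Illustrations}\label{sec:ill}

\subsection{HTH Components}

Combining \eqref{eq:thr} with the last row of Table~\ref{tab} shows that the contours are convex for every $\lambda$ as soon as
$$\omega\ge\frac{q+1}{2\sqrt3}.$$
The examples plotted in the appendix of \citet{murray17} have $\omega=2$ and $q\le2$. At that value of $\omega$, no choice of $\lambda$, $\Sig$ or $\Lam$ could have produced a non-convex contour. In contrast, Theorem~\ref{thm:fixed} applies to $p=q=2$ and $\lambda=3/2$, an index at which the symmetric bivariate density is log-concave.

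Any projection of an HTH vector is again HTH, with the same $q$, $\lambda$ and $\omega$. By Corollary~\ref{cor:hth}, a fitted component therefore has one mode in every marginal plot. Conditioning behaves differently: in the examples of Theorem~\ref{thm:fixed}, the conditional density along some line has more than one mode.

\subsection{Other Mixing Distributions}

The logarithm of a generalized inverse Gaussian, gamma, inverse gamma, Pareto, Weibull, log-normal or $F$-distributed random variable has a log-concave density. Theorem~\ref{thm:mode} thus answers the question of \citet{capitanio12} when $S^2$ has any of these laws, and it does so for every $q$. This covers the skew-$t$, skew-slash and variance-gamma versions of \eqref{eq:rep}.

The log-normal case separates the two notions of unimodality. Here $k$ is a convex quadratic, so $k''-k'\to-\infty$ as $\tau\to\infty$. However small the variance of $\ln S$, Theorem~\ref{thm:convex} gives a skew-normal $\Y$ for which the contours are not convex. Nevertheless, the mode is unique for every skew-normal $\Y$.

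Finally, some condition on $S$ is needed. Let $F$ be a skew-normal density with mode $\y_*\ne\zero$, and let $S$ take the values $1$ and $1/\varepsilon$ with odds $\varepsilon^p:1$. Then $f(\x)$ is proportional to $F(\x)+F(\varepsilon\x)$. As $\varepsilon\to0$, this sum tends to $F(\x)+F(\zero)$ uniformly near $\y_*$. After the substitution $\x=\y/\varepsilon$, it tends to $F(\y)$ uniformly near $\y_*$. For small $\varepsilon$, there are therefore at least two modes.

\section{Conclusion}

Multiplying a $(-1)$-concave random vector by an independent scale whose logarithm is log-concave was shown to give contractible upper-level sets in every dimension, and the exponent $-1$ was shown to be sharp. For the HTH distribution, this supplies the assurance that the convexity question was meant to provide: each component is one cluster at every density level and has a single stationary point. Convexity itself can fail, and \eqref{eq:thr} is the exact condition under which it holds regardless of the skewness.

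For a fixed $q$, the exact region of $(\lambda,\omega)$ that guarantees convexity has not been determined. In particular, the third row of Table~\ref{tab} remains open where \eqref{eq:thr} fails; this interval has length $1/2$, compared with $p+q+1/2$ for the interval left by \citet{murray17}. It would also be of interest to find conditions for unimodality when different coordinates receive different scales, as in the multiple scaled distributions considered by \citet{tortora19}.

\appendix

\section{Proof of Proposition~\ref{prop:approx}}\label{app}

For (a), let $I$ be the interior of the support of $\rho$, on which $k=-\ln\rho$ is finite and convex. Take compact intervals $[a_n,b_n]$ increasing to $I$. On $[a_n,b_n]$, let $k_n$ be the convolution of $k$ with a smooth symmetric probability density whose support is small enough to stay within $I$ and shrinks to $\{0\}$. Then $k_n$ is smooth and convex, $k_n\ge k$ by Jensen's inequality, and $k_n\to k$ on $I$. Set $\rho_n=e^{-k_n}$ on $[a_n,b_n]$ and $\rho_n=0$ elsewhere.

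For (b), let $G$ equal $-\ln F$ on $D$ if $\gamma=0$, and $1/F$ on $D$ if $\gamma=1$. Put $G=+\infty$ off $D$. The lower semicontinuous envelope $\overline G$ is convex and agrees with $G$ off $\partial D$. It is the supremum of a sequence of affine functions $\ell_j$. We may take $\ell_1$ to be the constant $\inf G$, which is finite, and positive when $\gamma=1$. Define
$$G_n(\y)=\frac1n\ln\sum_{j=1}^ne^{n\ell_j(\y)}+\frac{\|\y\|^2}n.$$
This function is smooth, has a positive definite Hessian, tends to infinity with $\|\y\|$, and is at least $\ell_1$. Moreover,
$$0\le G_n(\y)-\max_{j\le n}\ell_j(\y)\le\frac{\ln n+\|\y\|^2}n,$$
so $G_n\to\overline G$ pointwise. Let $F_n=e^{-G_n}$ if $\gamma=0$, and $F_n=1/G_n$ if $\gamma=1$. These functions are $\gamma$-regular and uniformly bounded, and they converge to $F$ off $\partial D$.

Suppose that $t_0\x\in D$. If $\x=\zero$, then $\zero\in D$ and convergence is immediate. Otherwise, the line through $\x$ meets $\partial D$ in at most two points, because $D$ is open and convex. This gives convergence for almost every $\tau$.

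If also $\zero\notin\overline D$, choose $T>|\ln t_0|$ such that $e^\tau\x\notin\overline D$ for $|\tau|\ge T$. Then $G_n(e^{\pm T}\x)\to\infty$, while $G_n(t_0\x)$ stays bounded. For large $n$, convexity along the ray gives
$$\inf_{|\tau|>T}G_n(e^\tau\x)\ge\min\{G_n(e^{-T}\x),G_n(e^T\x)\}\longrightarrow\infty.$$
Thus $F_n(e^\tau\x)\to0=F(e^\tau\x)$ uniformly on $|\tau|>T$.\qed

\end{document}
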